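\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hk}{V_{\mathrm{HK}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A simple variance analysis of unbiased MLMC\\ for likelihood-free variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayes (VB) can be run with an intractable likelihood by debiasing its gradient with multilevel Monte Carlo (MLMC). The method is justified by a theorem of He, Xu and Wang on the second moments of the antithetic corrections. We give a short, self-contained proof of this theorem. The correction is an explicit function of the relative imbalance between two halves of the sample, and swapping samples between the halves turns this imbalance into a sum with random signs. Only the fourth moment of that sum is needed, so the Marcinkiewicz--Zygmund inequality behind the earlier proofs is avoided. Under the same moment conditions, the argument raises the decay exponent from $\min(p(q-2)/(2q),2)$ to $\min((p-1)(q-2)/q,2)$, which is optimal. The companion theorems for the re-parameterization gradient and for randomized quasi-Monte Carlo (RQMC) sampling follow from the same representation in a few lines each.
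\end{abstract}

\section{Introduction}

Variational Bayes (VB) fits a tractable density $q_\lambda(\theta)$ to a posterior $p(\theta|y^*)$, usually by stochastic gradient steps in $\lambda$. In likelihood-free problems, $p(y^*|\theta)$ is an expectation that can only be simulated. The logarithm of a sample mean is a biased estimator of the log-likelihood, and the gradient inherits this bias. He, Xu and Wang \cite{HXW} removed it with the randomized multilevel Monte Carlo (MLMC) method of Rhee and Glynn \cite{RG}. To have both finite variance and finite expected cost, their estimator needs the correction at level $\ell$ to have second moment $O(2^{-r\ell})$ with $r>1$. Their main theorem \cite[Section~3.1]{HXW} gives such a rate for the score function (SF) gradient, assuming a moment of order $p$ for the likelihood weights and a weighted moment of order $q$ for their logarithms. Three companion theorems treat the re-parameterization (RP) gradient and randomized quasi-Monte Carlo (RQMC) sampling.

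The proof of the main theorem adapts that of Goda, Hironaka and Iwamoto \cite[Theorem~2]{GHI}. It splits the correction into three Taylor remainders about the true likelihood and bounds each by a fractional power of the error of a sample mean, times a logarithmic factor. The rate is then imported from the inequality
\begin{equation}\label{eq:MZ}
\E[\abs{\bar X_N}^p]\le C_pN^{-p/2}\,\E[\abs{X}^p],\qquad p>2,
\end{equation}
for means of centered iid variables. This is a form of the Marcinkiewicz--Zygmund inequality, quoted there from \cite[Lemma~1]{GG}. For the RP gradient, \cite{HXW} refers to a separate argument of Goda et al.\ \cite[Theorem~3.1]{GHKF}, which also depends on \eqref{eq:MZ}. Ishikawa and Goda \cite{IG} and Yang, Xiong and He \cite{YXH} use the same two arguments in other applications and obtain the same exponents. We know of no proof that takes another route.

In this paper we compare the two halves of the sample with each other. If $T$ is their relative imbalance, the correction equals $-\frac12\log(1-T^2)$. Since the halves are exchangeable, $T$ is distributed as a sum with random signs, and its fourth moment is bounded by expanding the power. What is left is a sum of squared normalized weights, in which there is no cancellation to exploit. This removes the splitting into remainders, the fractional remainder inequality and the use of \eqref{eq:MZ}. The SF and RP gradients are covered by the same two short lemmas, and the only outside tools in the Monte Carlo case are the inequalities of Markov, Jensen, H\"older and Minkowski. The proof also gives explicit constants and better exponents, which we have not found in the literature on these estimators.

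The individual devices are not new. Swapping paired observations is the classical symmetrization of empirical process theory, and Efron \cite{Efron} used random signs to study self-normalized sums. The lower-tail estimate derived inside Lemma~\ref{lem:Q} is a case of an inequality of Maurer \cite{Maurer}. Kuzborskij and Szepesv\'ari \cite{KS} have also exploited the lower tail of nonnegative weights in the analysis of self-normalized estimators. From \cite{GHI} we keep the idea of bounding the logarithmic factor by Jensen's inequality and separating it by H\"older's inequality.

Section~\ref{sec:VB} describes the estimators and expresses them through $T$. Section~\ref{sec:MC} proves the main theorem and its RP counterpart. Section~\ref{sec:RQMC} deals with RQMC, and Section~\ref{sec:concl} has some closing comments.

\section{Variational Bayes with a simulated likelihood}\label{sec:VB}

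We work in the setting of \cite{HXW}. The likelihood is $p(y^*|\theta)=\E[f(x;y^*)|\theta]$, where $x\sim p(x|\theta)$ and $f(x;y^*)>0$ with probability one (w.p.1). Positivity is a hypothesis of the main theorem of \cite{HXW} and is used implicitly in the other three. We assume it throughout. The parameter $\lambda$ is fixed, and $d_\lambda,d_\theta$ are the dimensions of $\lambda$ and $\theta$.

Fix a level $\ell\ge1$, and put $N=M_\ell=M_02^\ell$ and $n=N/2$. Draw an outer sample $\theta\sim q_\lambda$ and then inner samples $x_1,\dots,x_N\sim p(x|\theta)$. Let $P$, $P^{(a)}$ and $P^{(b)}$ be the means of $f(x_i;y^*)$ over all indices, over $i\le n$ and over $i>n$. The antithetic correction for the log-likelihood is
\[
\Delta\psi_{\theta,\ell}=\log P-\tfrac12\bigl(\log P^{(a)}+\log P^{(b)}\bigr).
\]
In the SF gradient it is multiplied by the score, whose length we denote by
\[
G=\norm{\nabla_\lambda\log q_\lambda(\theta)}_2 .
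\]

For the RP gradient one writes $\theta=\Gamma(\bm u;\lambda)$ and $x_i=\Lambda(\bm v_i;\theta)$, where the laws of $\bm u$ and $\bm v_i$ do not involve the parameters. In this case the outer and inner samples are $\bm u$ and $\bm v_i$, and conditioning on $\theta$ is to be read as conditioning on $\bm u$. Put $f_\theta(\bm v)=f(\Lambda(\bm v;\theta);y^*)$. As in \cite{HXW}, $\nabla_\theta f_\theta$ is assumed to exist and to have mean $\nabla_\theta p(y^*|\theta)$. The correction is
\[
\Delta\tilde\psi_{\theta,\ell}=\frac{\nabla_\theta P}{P}-\tfrac12\bigl(\tilde\psi^{(a)}+\tilde\psi^{(b)}\bigr),
\qquad
\tilde\psi^{(a)}=\frac{\nabla_\theta P^{(a)}}{P^{(a)}},\quad
\tilde\psi^{(b)}=\frac{\nabla_\theta P^{(b)}}{P^{(b)}},
\]
and it is multiplied by the $d_\lambda\times d_\theta$ Jacobian $J=\nabla_\lambda\Gamma(\bm u;\lambda)$.

The unbiased estimators pick level $\ell$ with probability $w_\ell\propto2^{-\alpha\ell}$ and divide the correction by $w_\ell$. Let $V_\ell$ stand for $\E[\Delta\psi_{\theta,\ell}^2G^2]$ or $\E[\norm{J\Delta\tilde\psi_{\theta,\ell}}_2^2]$. The corrections contribute $\sum_{\ell\ge1}V_\ell/w_\ell$ to the second moment and $\sum_{\ell\ge1}M_\ell w_\ell$ to the expected cost. Both series converge if $V_\ell=O(2^{-r\ell})$ and $1<\alpha<r$.

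All our proofs start from the relative imbalance
\[
T=\frac{P^{(a)}-P^{(b)}}{P^{(a)}+P^{(b)}}\in(-1,1).
\]
We have $P^{(a)}=(1+T)P$ and $P^{(b)}=(1-T)P$, and hence also $\nabla_\theta P/P=\frac{1+T}2\tilde\psi^{(a)}+\frac{1-T}2\tilde\psi^{(b)}$. Therefore
\begin{equation}\label{eq:id}
\Delta\psi_{\theta,\ell}=-\tfrac12\log(1-T^2),
\qquad
\Delta\tilde\psi_{\theta,\ell}=\tfrac12T\bigl(\tilde\psi^{(a)}-\tilde\psi^{(b)}\bigr).
\end{equation}

\section{Unbiased MLMC with independent samples}\label{sec:MC}

In this section the inner samples are iid given the outer sample. Define
\[
W_i=\frac{f(x_i;y^*)}{p(y^*|\theta)},\qquad
R=\frac1N\sum_{i=1}^NW_i,\qquad
\pi_i=\frac{W_i}{NR},\qquad
Q=\sum_{i=1}^N\pi_i^2 ,
\]
and write $W=W_1$. Then $\E[W|\theta]=1$, $\sum_i\pi_i=1$ and $Q\le1$. The number $1/Q$ is the usual effective sample size. Unconditional expectations, and the norms $\norm{X}_{L^k}=\E[\abs X^k]^{1/k}$, refer to the joint law of the outer and inner samples.

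\subsection{Score function gradient}

The first lemma bounds $T$ in terms of $Q$. For later use we allow multipliers $g_i\in[0,1]$, obtained by applying one fixed function to the outer sample and the $i$th inner sample, and we set
\[
T_g=\sum_{i=1}^na_i,\qquad a_i=\pi_ig_i-\pi_{n+i}g_{n+i}.
\]
The main theorem needs only $g_i=1$, for which $T_g=T$.

\begin{lemma}\label{lem:swap}
Let $Z\ge0$ be a function of the outer and inner samples that is symmetric in the inner samples. Then $\E[ZT_g^4]\le3\,\E[ZQ^2]$.
\end{lemma}

\begin{proof}
Take fair signs $\varepsilon_1,\dots,\varepsilon_n$, independent of each other and of the samples, and swap inner samples $i$ and $n+i$ whenever $\varepsilon_i=-1$. This preserves the joint law of the samples, leaves $Z$ unchanged and turns $T_g$ into $\sum_i\varepsilon_ia_i$. The average of $(\sum_i\varepsilon_ia_i)^4$ over the signs is $3(\sum_ia_i^2)^2-2\sum_ia_i^4$. This is at most $3Q^2$, because $a_i^2\le\pi_i^2+\pi_{n+i}^2$.
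\end{proof}

The second lemma says that $Q$ is of order $1/N$.

\begin{lemma}\label{lem:Q}
If $p\ge2$ and $\E[W^p]<\infty$, then $\norm Q_{L^{p-1}}\le c_W/N$, where $c_W=8p\,\E[W^p]^{1/(p-1)}$.
\end{lemma}

\begin{proof}
Put $m=p-1$ and $\kappa=\E[W^2|\theta]$. Jensen's inequality, for the probabilities $\pi_i$ and for the conditional probability density $W$, gives
\[
Q^m\le\sum_{i=1}^N\pi_i^p,\qquad \kappa^m\le\E[W^p|\theta].
\]
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\E[e^{-tW}|\theta]\le e^{-t+t^2\kappa/2}$ for $t>0$. Taking $t=1/(2\kappa)$ in Markov's inequality, and then using $e^{-z}\le(m/z)^m$, we get
\[
\PP(R<\tfrac12\,|\,\theta)\le e^{tN/2}\,\E[e^{-tW}|\theta]^N\le e^{-N/(8\kappa)}\le(8m\kappa/N)^m .
\]
Now use $\pi_i\le2W_i/N$ when $R\ge\frac12$, and $Q\le1$ otherwise:
\[
\E[Q^m]\le2^pN^{-m}\E[W^p]+\PP(R<\tfrac12)\le\bigl(4^m+(8m)^m\bigr)N^{-m}\E[W^p]\le(c_W/N)^m.\qedhere
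\]
\end{proof}

\begin{theorem}\label{thm:sf}
Let $p,q>2$, and assume that
\[
\E[W^p]<\infty\qquad\text{and}\qquad\E\bigl[(1+\abs{\log W}^q)\,G^q\bigr]<\infty .
\]
Put $r=\min\bigl((p-1)(q-2)/q,\,2\bigr)$. Then, for every $\ell\ge1$,
\[
\E[\Delta\psi_{\theta,\ell}^2\,G^2]\le3\bigl(q\norm G_{L^q}+\norm{G\log W}_{L^q}\bigr)^2\Bigl(\frac{c_W}{M_\ell}\Bigr)^r=O(2^{-r\ell}).
\]
\end{theorem}

\begin{proof}
Write $\Delta=\Delta\psi_{\theta,\ell}$. By \eqref{eq:id} and $\log z\le z-1$, we have $0\le2\Delta\le T^2/(1-T^2)$, that is,
\[
0\le\Delta\le(\tfrac12+\Delta)\,T^2 .
\]
Concavity of the logarithm on each half of the sample, and $\log R\le q(R^{1/q}-1)$, give
\[
\tfrac12+\Delta\le\tfrac12+\log R-\frac1N\sum_{i=1}^N\log W_i\le qR^{1/q}+\frac1N\sum_{i=1}^N\abs{\log W_i}=:K .
\]
Thus $\Delta^2\le K^2T^4$, and $K$ is symmetric in the inner samples. Apply Lemma~\ref{lem:swap}, then $Q^2\le Q^r$, and then H\"older's inequality, noting that $2/q+r/(p-1)\le1$:
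\[
\E[\Delta^2G^2]\le3\,\E[G^2K^2Q^2]\le3\,\E[G^2K^2Q^r]\le3\,\norm{GK}_{L^q}^2\,\norm Q_{L^{p-1}}^r .
\]
Since $\E[R|\theta]=1$, Minkowski's inequality gives $\norm{GK}_{L^q}\le q\norm G_{L^q}+\norm{G\log W}_{L^q}$. Lemma~\ref{lem:Q} bounds the last factor.
\end{proof}

The main theorem of \cite{HXW} assumes the same two moments together with $(p-2)(q-2)>4$, and its conclusion is the bound $O(2^{-r_0\ell})$ with $r_0=\min(p(q-2)/(2q),2)\in(1,2]$. Because $p-1>p/2$, we have $r\ge r_0$, so Theorem~\ref{thm:sf} contains that theorem in full. The inequality is strict whenever $r_0<2$, and $r>1$ holds as soon as $(p-2)(q-2)>2$.

\begin{remark}
The exponent $r$ cannot be increased for any $p,q>2$. This fact is not used elsewhere in the paper. Let $q_\lambda$ be normal with mean $\lambda=0$ and unit variance, so that $G=\abs\theta$. For a small $c>0$, choose disjoint intervals $I_\ell\subset[1,2]$ with $\PP(\theta\in I_\ell)=c\,\ell^{-2}M_\ell^{1-p}$, $\ell\ge1$. For $\theta\in I_\ell$ and $N=M_\ell$, let $f$ take the value $\eta=\exp(-N^{(p-1)/q})$ with probability $1-1/N$, and the value $N-(N-1)\eta\in[N/2,N]$ with probability $1/N$. For all other $\theta$, let $f=1$. Then $W=f$. On $I_\ell$, both $\E[W^p|\theta]$ and $\E[\abs{\log W}^q|\theta]$ are $O(M_\ell^{p-1})$, so the hypotheses of Theorem~\ref{thm:sf} hold.

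Given $\theta\in I_\ell$, exactly one of the $N$ inner samples takes the large value with probability $(1-1/N)^{N-1}\ge1/e$. One half then has mean $\eta$ and the other has mean at least $1$, so $\Delta\psi_{\theta,\ell}\ge\frac12N^{(p-1)/q}-\log2$. Hence, for some $c'>0$ and all large $\ell$,
\[
\E[\Delta\psi_{\theta,\ell}^2G^2]\ge c'\ell^{-2}M_\ell^{-(p-1)(q-2)/q}.
\]
Given $\theta\in I_1$, the central limit theorem shows that $M_\ell^{1/2}T$ has a nondegenerate normal limit as $\ell\to\infty$. Since $\Delta\psi_{\theta,\ell}\ge T^2/2$, we also have $\liminf_\ell M_\ell^2\,\E[\Delta\psi_{\theta,\ell}^2G^2]>0$. The two lower bounds exclude every exponent larger than $r$.
\end{remark}

\subsection{Re-parameterization gradient}

The same two lemmas handle the RP correction. The hypotheses below are those of \cite[Section~3.2]{HXW}, where the exponent obtained is $\min(p/2,2)$.

\begin{theorem}\label{thm:rp}
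Assume that $\E[W^p]<\infty$ for some $p>2$, and that there is a constant $H>0$ with $\norm{\nabla_\lambda\log f(x;y^*)}_\infty\le H$ for all $x=\Lambda(\bm v;\Gamma(\bm u;\lambda))$. Put $r=\min(p-1,2)$. Then, for every $\ell\ge1$,
\[
\E[\norm{J\Delta\tilde\psi_{\theta,\ell}}_2^2]\le48\,d_\lambda H^2\Bigl(\frac{c_W}{M_\ell}\Bigr)^r=O(2^{-r\ell}).
\]
\end{theorem}

\begin{proof}
Fix a coordinate $k$ and write $\partial_{\lambda_k}\log f(x_i;y^*)=H(2g_i-1)$ with $g_i\in[0,1]$. Let $\mu^{(a)},\mu^{(b)}\in[0,1]$ be the averages of the $g_i$ over the two halves, with weights proportional to $\pi_i$. By the chain rule, $(J\tilde\psi^{(a)})_k=H(2\mu^{(a)}-1)$, and similarly for the second half. The halves have total weights $(1\pm T)/2$, so $2T_g=(1+T)\mu^{(a)}-(1-T)\mu^{(b)}$. Now \eqref{eq:id} gives
\[
(J\Delta\tilde\psi_{\theta,\ell})_k=HT(\mu^{(a)}-\mu^{(b)})=2HTT_g-HT^2(\mu^{(a)}+\mu^{(b)}).
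\]
The square of this is at most $8H^2(T^2T_g^2+T^4)\le4H^2(T_g^4+3T^4)$. By Lemma~\ref{lem:swap} with $Z=1$, its expectation is at most $48H^2\E[Q^2]\le48H^2\norm Q_{L^{p-1}}^r$. Apply Lemma~\ref{lem:Q} and sum over $k$.
\end{proof}

\section{Incorporating RQMC in the inner simulation}\label{sec:RQMC}

Now let $x_i=\Lambda(\bm v_i;\theta)$, where $\Lambda(\bm v;\theta)\sim p(x|\theta)$ for $\bm v\sim U[0,1]^s$, and where $\bm v_1,\dots,\bm v_N$ are the first points of a $(t,s)$-sequence scrambled independently of the outer sample. We use the same three standard facts as \cite{HXW}.
\begin{itemize}
\item Each scrambled point is uniform on $[0,1]^s$, and the scrambled sequence is a $(t,s)$-sequence w.p.1 \cite{Owen}.
\item The first $k$ points of a $(t,s)$-sequence have star discrepancy at most $C(1+\log k)^s/k$, where $C$ depends only on $t$, $s$ and the base \cite[Chapter~4]{Nied}.
\item The mean of a function $h$ over a point set differs from $\int_{[0,1]^s}h$ by at most the star discrepancy times the Hardy--Krause variation $\hk(h)$. This is the Koksma--Hlawka inequality \cite[Chapter~2]{Nied}.
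\end{itemize}
The mean over the second half is twice the full mean minus the mean over the first half. Hence, w.p.1, both half means of $h$ lie within $\delta\,\hk(h)$ of its integral, where
\[
\delta=4C(1+\log N)^s/N,\qquad\text{so that}\quad\delta^2=O(2^{-(2-\epsilon)\ell})\ \text{ for every }\epsilon>0 .
\]
By convexity of $z\mapsto z^{-2}$ and uniformity of the points,
\begin{equation}\label{eq:Y}
Y:=\frac12\Bigl(\frac1{(P^{(a)})^2}+\frac1{(P^{(b)})^2}\Bigr)\le\frac1N\sum_{i=1}^N\frac1{f_\theta(\bm v_i)^2},
\qquad
\E[Y|\theta]\le\E[f_\theta(\bm v)^{-2}|\theta].
\end{equation}
The next two theorems recover the two theorems of \cite[Section~5]{HXW}.

\begin{theorem}\label{thm:sfq}
If $\E[\hk(f_\theta)^2G^2/f_\theta(\bm v)^2]<\infty$, then $\E[\Delta\psi_{\theta,\ell}^2G^2]=O(2^{-(2-\epsilon)\ell})$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Define $\rho\ge0$ by
\[
\rho^2=\frac{T^2}{1-T^2}=\frac{(P^{(a)}-P^{(b)})^2}{4P^{(a)}P^{(b)}}\le\delta^2\,\hk(f_\theta)^2\,Y .
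\]
By \eqref{eq:id}, $0\le\Delta\psi_{\theta,\ell}=\frac12\log(1+\rho^2)\le\log(1+\rho)\le\rho$. Square this, multiply by $G^2$ and take expectations using \eqref{eq:Y}.
\end{proof}

For the RP gradient, let $\norm J_{\max}=\max_{i,j}\abs{J_{ij}}$ and
\[
B(\theta)=\norm{\nabla_\theta p(y^*|\theta)}_2^2+\sum_{j=1}^{d_\theta}\hk(\partial_{\theta_j}f_\theta)^2 .
\]

\begin{theorem}\label{thm:rpq}
If
\begin{equation}\label{eq:rpq}
\E\left[\frac{\norm J_{\max}^2\,B(\theta)\,\hk(f_\theta)^2}{p(y^*|\theta)^2\,f_\theta(\bm v)^2}\right]<\infty,
\end{equation}
then $\E[\norm{J\Delta\tilde\psi_{\theta,\ell}}_2^2]=O(2^{-(2-\epsilon)\ell})$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $e_a=P^{(a)}-p(y^*|\theta)$ and $e_b=P^{(b)}-p(y^*|\theta)$. The definition of $T$ reads $2p(y^*|\theta)T=(e_a-e_b)-T(e_a+e_b)$. Since $\abs T\le1$,
\[
p(y^*|\theta)\abs T\le\tfrac12\bigl(\abs{e_a-e_b}+\abs{e_a+e_b}\bigr)=\max(\abs{e_a},\abs{e_b})\le\delta\,\hk(f_\theta).
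\]
The error bound for the half means of each $\partial_{\theta_j}f_\theta$, with the Cauchy--Schwarz inequality, gives $\norm{\nabla_\theta P^{(a)}}_2^2\le(1+\delta^2)B(\theta)$, and similarly for $P^{(b)}$. By \eqref{eq:id},
\[
\norm{\Delta\tilde\psi_{\theta,\ell}}_2^2\le\tfrac12T^2\bigl(\norm{\tilde\psi^{(a)}}_2^2+\norm{\tilde\psi^{(b)}}_2^2\bigr)\le\delta^2(1+\delta^2)\,\frac{B(\theta)\,\hk(f_\theta)^2}{p(y^*|\theta)^2}\,Y .
\]
Finally, use $\norm{Jz}_2^2\le d_\lambda d_\theta\norm J_{\max}^2\norm z_2^2$ and take expectations using \eqref{eq:Y}.
\end{proof}

The hypothesis in \cite{HXW} has one more nonnegative term inside the expectation in \eqref{eq:rpq}, so it implies ours. That paper also suggests that antithetic coupling could improve the RQMC rates. For the SF gradient this is so under a stronger moment condition. In the proof of Theorem~\ref{thm:sfq} we also have $\Delta\psi_{\theta,\ell}\le\rho^2/2$, and Jensen's inequality in \eqref{eq:Y} gives $\E[Y^2|\theta]\le\E[f_\theta(\bm v)^{-4}|\theta]$. Thus
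\[
\E[\Delta\psi_{\theta,\ell}^2G^2]\le\tfrac14\,\delta^4\,\E\bigl[\hk(f_\theta)^4G^2/f_\theta(\bm v)^4\bigr],
\]
and the exponent is $4-\epsilon$ whenever the last expectation is finite.

\section{Concluding remarks}\label{sec:concl}

All four variance theorems of \cite{HXW} follow from the identities \eqref{eq:id} and a bound on the imbalance $T$. Under RQMC, the bound is the Koksma--Hlawka inequality. Under independent sampling, it comes from swapping the two halves, which reduces the problem to the effective sample size. The larger exponents widen the admissible range $1<\alpha<r$ for the level distribution. For the RP gradient, three moments of the weights already give $r=2$, where four were required before. Lemma~\ref{lem:swap} uses only exchangeability, so the approach extends to dependent exchangeable samples whenever a substitute for Lemma~\ref{lem:Q} is available.

\begin{thebibliography}{99}

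\bibitem{Efron}
B.~Efron, \emph{Student's $t$-test under symmetry conditions}, J. Amer. Statist. Assoc., 64 (1969), pp.~1278--1302.

\bibitem{GG}
M.~B. Giles and T.~Goda, \emph{Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI}, Stat. Comput., 29 (2019), pp.~739--751.

\bibitem{GHI}
T.~Goda, T.~Hironaka, and T.~Iwamoto, \emph{Multilevel Monte Carlo estimation of expected information gains}, Stoch. Anal. Appl., 38 (2020), pp.~581--600; arXiv:1811.07546.

\bibitem{GHKF}
T.~Goda, T.~Hironaka, W.~Kitade, and A.~Foster, \emph{Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs}, SIAM J. Sci. Comput., 44 (2022), pp.~A286--A311; arXiv:2005.08414.

\bibitem{HXW}
Z.~He, Z.~Xu, and X.~Wang, \emph{Unbiased MLMC-based variational Bayes for likelihood-free inference}, arXiv:2109.12728, 2021.

\bibitem{IG}
K.~Ishikawa and T.~Goda, \emph{Efficient debiased evidence estimation by multilevel Monte Carlo sampling}, in Uncertainty in Artificial Intelligence, 2021; arXiv:2001.04676.

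\bibitem{KS}
I.~Kuzborskij and C.~Szepesv\'ari, \emph{Efron--Stein PAC-Bayesian inequalities}, arXiv:1909.01931, 2019.

\bibitem{Maurer}
A.~Maurer, \emph{A bound on the deviation probability for sums of non-negative random variables}, J. Inequal. Pure Appl. Math., 4 (2003), Article~15.

\bibitem{Nied}
H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, Philadelphia, 1992.

\bibitem{Owen}
A.~B. Owen, \emph{Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences}, in Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, New York, 1995, pp.~299--317.

\bibitem{RG}
C.-H. Rhee and P.~W. Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res., 63 (2015), pp.~1026--1043.

\bibitem{YXH}
X.~Yang, Y.~Xiong, and Z.~He, \emph{Leveraging nested MLMC for sequential neural posterior estimation with intractable likelihoods}, arXiv:2401.16776, 2024.

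\end{thebibliography}

\end{document}
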